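# Electrode geometry and the onset response to high-frequency block in the FitzHugh–Nagumo axon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a stability condition, a slow amplitude ramp is known to prevent onset spikes in a space-clamped FitzHugh–Nagumo neuron. We determine when slow ramps give onset-free conduction block in an axon, for a sinusoidal carrier of high frequency. For recovery parameter $0<\gamma\le1$, two thresholds in the excitability parameter separate three regimes. In the first, every sufficiently strong electrode works. In the second, strong narrow electrodes work and wide ones fail. In the third, every electrode fails. The last two regimes occur exactly when $\gamma>1/2$. Failure means that, for slow enough recovery, either excitation still crosses the electrode or an arbitrarily weak current step launches spikes along the axon. For $1/2<\gamma\le1$ and a given amplitude bound, we also show that all amplitude modulations fail, at any speed, if the membrane is close enough to its firing threshold.

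**AMS subject classifications 2020:** 35K57, 37N25, 92C20.

## 1 Introduction

High-frequency biphasic stimulation (HFBS) can stop action potentials in a nerve, but switching it on usually excites the nerve first. Raising the amplitude gradually is the obvious remedy for this onset response. Cerpa, Corrales, Courdurier, Medina and Paduro [5] proved that it works for a single patch of FitzHugh–Nagumo (FHN) membrane, under stability conditions. They also raised the question of when the first onset response can be eliminated in a fiber.

A patch cannot settle this question, because it neither conducts nor has an electrode geometry. In an axon, the stabilizing effect of HFBS stays under the electrode, while the depolarization it causes spreads to unprotected membrane. We therefore study the cable

$$
\begin{cases}
v_t=v_{xx}+v-v^3/3-w+\omega\rho(x,t)\cos(\omega t)+\xi(x,t),\\
w_t=\varepsilon(v-\gamma w+\beta),
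\end{cases}
\qquad x\in\mathbb R,\ t>0,
\tag{1.1}
$$

started at rest. Here $\rho$ is the amplitude of the HFBS and $\xi$ is an additional bounded current. Informally, the results are as follows.

**Theorem A (The patch is the worst case).** *If the stability condition of [5] holds up to the largest amplitude used, then slow ramps avoid the onset response in the axon, for every electrode geometry.*

**Theorem B (A sharp threshold beyond the patch condition).** *Suppose that $1/2<\gamma\le1$ and that the patch condition holds at rest but is strictly violated at some amplitude. Above a critical value of $\beta$, narrow electrodes still give onset-free block, although wide ones fail. Below it, every slow ramp fails.*

**Theorem C (An obstruction for all envelopes).** *Suppose that $1/2<\gamma\le1$ and fix an amplitude bound. If the membrane is close enough to its firing threshold, then every localized envelope $\rho(x,t)$ within that bound fails.*

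Failure is meant in the sense given in the abstract, and is proved for small $\varepsilon$.

### 1.1 Main results

Throughout, $\beta,\gamma>0$, $0<\varepsilon\le1$ and $\omega\ge1$, and $\|\cdot\|$ is the supremum norm. Put

$$
G(s)=s-\frac{s^3}3+\frac{\beta-s}\gamma,\qquad H(s)=G(s)+s^3-s=\frac{\beta-s}{\gamma}+\frac{2s^3}{3}.
$$

The function $G(s)/s$ decreases from $+\infty$ to $-\infty$ on $(0,\infty)$, so $G(\sigma)=r\sigma$ has one positive root $\sigma(r)$. An averaged patch with $r=\rho^2/2$ has an equilibrium at voltage $-\sigma(r)$. The rest state is $(-s_0,(\beta-s_0)/\gamma)$, where $s_0=\sigma(0)$. The quantity that Condition C1 of [5] requires to be positive is

$$
\sigma(r)^2-1+r=H(\sigma(r))/\sigma(r).
\tag{1.2}
$$

Define

$$
\beta_0=1-\frac{2\gamma}3,\qquad
\beta_1=\begin{cases}\beta_0,&\gamma\le1/2,\\ \sqrt{2/(9\gamma)},&\gamma>1/2.\end{cases}
$$

We always assume $\beta>\beta_0$. This is equivalent to $s_0>1$, so that the rest state lies to the left of the knee of the cubic. We write $\kappa=\sqrt{s_0^2-1}$.

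The function $H$ is positive on $[1,s_0]$ and has its minimum on $(0,\infty)$ at $(2\gamma)^{-1/2}$. Hence $H>0$ on $[0,s_0]$ if $\beta>\beta_1$. If $\beta_0<\beta<\beta_1$, then $H$ has two positive zeros $s_1<s_2<1$ and is negative between them.

**Definition 1.1.** An *envelope* is a continuous function on $\mathbb R\times[0,\infty)$ whose derivatives of order at most three are bounded on each strip of a finite partition of the time axis. A *ramp* is an envelope $A(x,\tau)$ such that $A(\cdot,0)=0$, $A(\cdot,\tau)=A(\cdot,1)$ for $\tau\ge1$, and $A\to0$ as $|x|\to\infty$, uniformly in $\tau$. It is applied with slope $\lambda\in(0,1]$ by setting $\rho(x,t)=A(x,\lambda t)$.

A ramp need not be monotone and may involve any number of contacts. Write $r_\tau=A(\cdot,\tau)^2/2$. The reference voltage is $-\varphi_\tau$, where $\varphi_\tau$ is the positive solution of $\varphi''+G(\varphi)=r_\tau\varphi$ given by Lemma 5. A ramp has *strength at least* $N$ if $r_1\ge 2+1/\gamma+N/\ell^2$ on some interval of length $\ell>0$.

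**Definition 1.2.** Let $\bar v=v-\rho\sin(\omega t)$. There is a *spike at* $x$ if $\bar v(x,t)>1$ for some $t$. Put $\delta=\lambda/\varepsilon+\|\xi\|+\omega^{-1/2}$.

- A ramp is *silent* if there are $C,\delta_0>0$, independent of $\varepsilon$, such that $\delta\le\delta_0$ implies
$$|\bar v+\varphi_{\lambda t}|+|w-(\beta-\varphi_{\lambda t})/\gamma|\le C\delta\qquad(x\in\mathbb R,\ t\ge0).$$
- It *blocks* if, for every large $X$, there is $\delta_0>0$ with the following property. If $\delta\le\delta_0$ and any input $I$ with $|I|\le1$, supported in $\{x\le-X,\ t\ge1/\lambda\}$, is added to $\xi$, then $\bar v<-1$ for all $x\ge X$ and $t\ge0$.
- It *conducts* if, for every large $X$, the current $\xi=\mathbf 1_{\{x\le-X,\ t\ge1/\lambda\}}$ produces a spike at $X$ whenever $\varepsilon$, $\lambda/\varepsilon$ and $1/\omega$ are small enough.
- It is *vulnerable* if, for every large $X$ and every $\eta\in(0,1]$, there are $0<\tau'<\tau''<1$ with the following property. Whenever $\varepsilon$, $\lambda/\varepsilon$ and $1/\omega$ are small enough, each step $\xi=\eta\mathbf 1_{\{t\ge t_0\}}$ with $\lambda t_0\in[\tau',\tau'']$ produces spikes at both $X$ and $-X$.

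A vulnerable ramp is not silent, and a ramp that conducts does not block.

**Theorem 1 (Every geometry).** *Let $A$ be a ramp, and suppose that (1.2) is at least $c>0$ for $0\le r\le\|A\|^2/2$. Then $A$ is silent. It blocks if its strength is at least a constant $N_0(\beta,\gamma,c)$. If $\beta>\beta_1$, the hypothesis holds for all ramps with one constant $c$.*

**Theorem 2 (The critical excitability).** *Let $1/2<\gamma\le1$. There is $\beta_*\in(\beta_0,\beta_1)$ with the following properties.*

1. *If $\beta_*<\beta<\beta_1$, there are $\ell_0,N_0>0$ such that every ramp supported in a fixed spatial interval of length $\ell_0$ is silent. Such a ramp blocks if its strength is at least $N_0$.*
2. *Let $\beta_0<\beta<\beta_1$, and let $a\in C_b^3(\mathbb R)$ vanish at infinity, with $\|a\|=|a(0)|=1$. There is $D_0$ such that, for all $D\ge D_0$ and $\rho_1>0$, the ramp $\rho_1\min(\tau,1)\,a(x/D)$ is vulnerable or conducts.*
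3. *If $\beta_0<\beta<\beta_*$, every ramp is vulnerable or conducts.*

*In cases 2 and 3, suppose that $\min\varphi_1<s_1$. Then the ramp is vulnerable. Moreover, for every large $X$ there are $C,\varepsilon_1>0$ such that, if $\varepsilon\le\varepsilon_1$ and $\lambda\le\varepsilon_1\varepsilon$, some current with $\|\xi\|\le C\lambda/\varepsilon$ produces spikes at $\pm X$ for all large $\omega$.*

By the last assertion, at fixed small $\varepsilon$ the tolerance to background currents tends to zero as the ramp is slowed. The number $\beta_*$ is determined by one linear ordinary differential equation; see (3.6).

**Theorem 3 (Arbitrary envelopes).** *Let $1/2<\gamma\le1$ and $R>0$. There is $b_0>0$ such that, if $b=\beta-\beta_0\in(0,b_0)$, then for all $X>0$ and $\eta\in(0,1]$ there is $\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\rho$ be any envelope with $\rho^2/2\le R$ everywhere and $|\rho|\le1$ for $|x|\ge X$. Then at least one of the following holds.*

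- *(a) With $\xi=0$ there is a spike at some $|x|\ge X$.*
- *(b) For every $t_0$ in a set of measure at least $b/(4\varepsilon)$, the step $\xi=\eta\mathbf 1_{\{t\ge t_0\}}$ produces a spike at some $|x|\ge X$.*
- *(c) For every $t_0\ge0$, the input $\xi=\mathbf 1_{\{x\le-X,\ t\ge t_0\}}$ produces a spike at some $x\ge X$.*

*Each assertion is for all sufficiently large $\omega$, depending on $\varepsilon$, $\rho$ and $t_0$.*

**Remark 1.1.** The restriction $\gamma>1/2$ in Theorem 3 is sharp. If $\gamma\le1/2$ and $R>2+1/\gamma$, Theorem 1 gives silent block with a long electrode for every $\beta>\beta_0$.

**Remark 1.2.** Theorem 1 covers the values $(\beta,\gamma)=(0.8,0.5)$ simulated in [5], and FitzHugh's values $(0.7,0.8)$ [8], at all amplitudes and for all $\varepsilon\le1$. The other regimes describe hyperexcitable fibers. For $\gamma=0.8$ they occupy the interval from $\beta_0\approx0.467$ to $\beta_1\approx0.527$. A uniform bias current $I_0$ replaces $\beta$ by $\beta-\gamma I_0$, so FitzHugh's axon passes through all three regimes as it is depolarized.

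**Remark 1.3.** The negative results rule out onset-free block that tolerates small currents. They do not assert that the exactly unperturbed solution fires, since a solution can follow unstable equilibria for a long time [4]. The borderline values $\beta=\beta_*$ and $\beta=\beta_1$ are not fully classified.

### 1.2 Known results

In animal experiments, ramps from zero amplitude have failed to remove the onset response [9, 16], although successful ramps have also been reported [10]. The response depends on the geometry of the electrode [1]. Our results show that the FHN cable exhibits both outcomes and a dependence on geometry. They do not identify the mechanism in a particular nerve.

Averaged FHN models of HFBS were studied asymptotically and numerically in [11, 17]. The closest earlier theorem is that of [5], whose scheme of partial averaging and quasi-static steering we follow. Rigorous averaging for the cable appears in [6], and for a half-line in [13]. Both treat small amplitudes. Courdurier and Paduro [7] prove propagation failure at stationary heterogeneities. These three cable results require at least $s_0^2-1>1/\gamma$, which fails for the parameters in Remark 1.2. None of them treats the ramp from rest to block.

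Self-adjoint spectral problems have been used to detect instabilities of heterogeneous excitable media [2, 14]. We also use Jacobi's classical ground-state substitution, invariant regions [12], and the sub- and supersolution methods of [3]. The new observation is that the steady voltage itself can be used in Jacobi's substitution. This removes the stimulus from the stability problem and shows that a point electrode is extremal.

### 1.3 Organization of the paper

- Step 1. Section 2 gives a linear estimate that is uniform in the recovery rate and the stimulus.
- Step 2. Section 3 decides the stability of the steady states of the partially averaged system (PAS).
- Step 3. Section 4 turns stability into silence and block, and instability into spikes. It also treats arbitrary envelopes.
- Step 4. Section 5 transfers the results to (1.1).

Two technical proofs are in the Appendix. All solutions are bounded mild solutions, to which the scalar comparison principle applies.

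## 2 Linear systems with slow recovery

Let $L=\partial_x^2+c(x)$, with $c$ bounded and $c\le1$, act on $\mathbb R$ or on a half-line with the Dirichlet condition. Consider

$$
p_t=Lp-q+h,\qquad q_t=\varepsilon(p-\gamma q).
\tag{2.1}
$$

**Lemma 4.** *The solution of (2.1) satisfies*

$$
p(t)=\mathcal S(t)p(0)+\int_0^t\mathcal S(t-s)\big(h(s)-e^{-\varepsilon\gamma s}q(0)\big)\,ds,
$$

*where*

$$
\mathcal S(t)=e^{tL}-\int_0^t j(t,s)e^{sL}\,ds,\qquad |j(t,s)|\le\varepsilon s\,e^{-\varepsilon\gamma(t-s)}.
\tag{2.2}
$$

*If $-L\ge\mu>0$ in $L^2$, there are $C_0\ge1$ and $c_0>0$, depending only on $\mu$ and $\gamma$, such that*

$$
\|(p,q)(t)\|\le C_0e^{-c_0\varepsilon t}\|(p,q)(0)\|+C_0\sup_{s\le t}\|h(s)\|.
\tag{2.3}
$$

*Proof.* After elimination of $q$, the Laplace transform of the solution operator is

$$
\Big(z+\frac{\varepsilon}{z+\varepsilon\gamma}-L\Big)^{-1}=\int_0^\infty e^{-zs}e^{-\varepsilon s/(z+\varepsilon\gamma)}e^{sL}\,ds .
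$$

The power series of the Bessel function $J_1$ gives $e^{-k/z}=1-\int_0^\infty e^{-zt}\sqrt{k/t}\,J_1(2\sqrt{kt})\,dt$. Thus (2.2) holds with

$$
j(t,s)=e^{-\varepsilon\gamma(t-s)}\sqrt{\frac{\varepsilon s}{t-s}}\;J_1\big(2\sqrt{\varepsilon s(t-s)}\big),
$$

and the bound on $j$ follows from $|J_1(y)|\le y/2$.

For (2.3) we may assume $\mu\le1$. We pass from $L^2$ to $L^\infty$ by a standard argument [15]. The kernel $k_t(x,y)$ of $e^{tL}$ lies between $0$ and $e^t$ times the heat kernel. For $t\ge1$,

$$\|k_t(x,\cdot)\|_{L^2}\le e^{-\mu(t-1)}\|k_1(x,\cdot)\|_{L^2}\le Ce^{-\mu t}.$$

Splitting $\int k_t(x,y)\,dy$ at $|x-y|=4t$ bounds it by $C\sqrt t\,e^{-\mu t}+e^{-3t}$. Hence $\|e^{tL}\|\le Ce^{-\mu t/2}$ on $L^\infty$ for all $t\ge0$.

With $2c_0=\min(\gamma,\mu/4)$, formula (2.2) gives

$$\|\mathcal S(t)\|\le Ce^{-\mu t/2}+C\varepsilon e^{-2c_0\varepsilon t}.$$

In particular $\int_0^\infty e^{c_0\varepsilon t}\|\mathcal S(t)\|\,dt\le C$. This proves (2.3) for $p$, and integrating the second equation proves it for $q$. ∎

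## 3 The partially averaged system

The PAS of (1.1), with $r=\rho^2/2$, is

$$
V_t=V_{xx}+(1-r)V-V^3/3-W+\xi,\qquad W_t=\varepsilon(V-\gamma W+\beta).
\tag{3.1}
$$

Unless stated otherwise, it starts at rest.

If $\|\xi\|\le3$ and the initial data lie in a bounded set, then $(V,W)$ is bounded independently of $t$, $\varepsilon$ and $r\ge0$. Indeed, if $m$ is the supremum of $|V|$ up to a given time, then $|W|\le C(1+m)$. Comparison with constants then gives $m\le C(1+m)^{1/3}$. For solutions starting at rest, Duhamel's formula also bounds $V_x$ in terms of $\|r\|$.

### 3.1 Steady states

For $r=r(x)$ and $\xi=0$, the pair $(-\varphi,(\beta-\varphi)/\gamma)$ is a steady state if

$$
\varphi''+G(\varphi)=r\varphi .
\tag{3.2}
$$

Put $P(s)=\big(2\int_s^{s_0}G\big)^{1/2}$ for $0\le s\le s_0$.

**Lemma 5.** *Let $r\ge0$ be bounded and continuous. Then (3.2) has a unique solution $\varphi$ bounded between positive constants. It satisfies $\sigma(\|r\|)\le\varphi\le s_0$ and is a Lipschitz function of $r$ in the supremum norm. It is also continuous under bounded, locally uniform convergence of $r$.*

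*If $r$ vanishes at infinity, then $\varphi\to s_0$ at infinity, $\varphi<s_0$ unless $r\equiv0$, and*

$$
|\varphi'|\le P(\varphi),
\tag{3.3}
$$

*with equality on any half-line where $r=0$.*

*Proof.* The constants $\sigma(\|r\|)$ and $s_0$ are ordered sub- and supersolutions, which gives existence. For solutions associated with $r$ and $\tilde r$, the function $e=\log(\varphi/\tilde\varphi)$ satisfies

$$
e''+(\varphi'/\varphi+\tilde\varphi'/\tilde\varphi)e'-c(x)e=r-\tilde r,\qquad c(x)\ge\inf_{s>0}\Big(\frac{2s^2}3+\frac\beta{\gamma s}\Big)>0 .
$$

The maximum principle gives uniqueness and the Lipschitz bound. Compactness and uniqueness give continuity under locally uniform convergence. Applied to translates, this gives the limit at infinity. The strong maximum principle gives $\varphi<s_0$.

The function $E=\varphi'^2-P(\varphi)^2$ tends to zero at infinity and satisfies $E'=2r\varphi\varphi'$. If $\varphi'(x)>0$, then $E$ is nondecreasing from $x$ to the next zero of $\varphi'$, or to $+\infty$. There $E\le0$, so $E(x)\le0$. The case $\varphi'(x)<0$ is symmetric. Finally, $E$ is constant on any interval where $r=0$. ∎

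From now on, stationary profiles $r$ vanish at infinity. The deviation $(p,q)$ of a solution of (3.1) from the steady state satisfies

$$
p_t=Lp-q+\varphi p^2-p^3/3+\xi,\qquad q_t=\varepsilon(p-\gamma q),\qquad L=\partial_x^2+1-\varphi^2-r .
\tag{3.4}
$$

Let $Q$ be the quadratic form of $-L$, and let $\Lambda(r)$ be the bottom of its spectrum. By Lemma 5, $\Lambda$ is continuous in $r$ for the supremum norm. Also $\Lambda(0)=\kappa^2$.

Equation (3.2) gives $L\varphi=-H(\varphi)$. Integration by parts therefore yields

$$
Q(\varphi z)=\int_{\mathbb R}\big(\varphi^2z'^2+\varphi H(\varphi)z^2\big)\,dx,
\qquad\text{and so}\qquad \Lambda(r)\ge\inf_x\frac{H(\varphi)}{\varphi}.
\tag{3.5}
$$

The stimulus does not appear explicitly in (3.5). To compare all electrodes, we will use only the constraint (3.3).

### 3.2 The point electrode

Until the end of Section 3, let $1/2<\gamma\le1$ and $\beta_0<\beta<\beta_1$.

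Define $\Phi$ on $[0,\infty)$ by $\Phi'=P(\Phi)$ and $\Phi(0)=0$. It increases to $s_0$ at an exponential rate, and its translates are the steady profiles beside a point electrode. Let $\Psi$ be the solution of

$$\Psi''=(\Phi^2-1)\Psi,\qquad e^{\kappa x}\Psi(x)\to1\quad(x\to\infty).$$

Since $\Phi''=-G(\Phi)$, the Wronskian is

$$
K(x)=\Phi'\Psi-\Phi\Psi'=\int_x^\infty H(\Phi)\Psi\,dy .
\tag{3.6}
$$

The patch condition asks for $H>0$ pointwise. For the best electrode it is replaced by the weaker condition $K>0$.

Let $s_c$ be the value of $\Phi$ at the largest zero of $K$, with $s_c=0$ if $K$ has no zero. To the right of all zeros of $\Psi$, define $M$ by $M(\Phi)=\Phi K/\Psi$. Differentiation gives

$$
P(s)M'(s)=\frac{M(s)^2}{s^2}-sH(s),\qquad M(s_0^-)=s_0^2\kappa .
\tag{3.7}
$$

**Lemma 6.**

1. *Either $K$ and $\Psi$ are positive on $[0,\infty)$, or $s_1\le s_c<s_2$ and $\Psi>0$ wherever $\Phi\ge s_c$.*
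2. *$M'\ge0$ on the part of $[s_1,s_0)$ where $M$ is defined.*
3. *There is $\beta_*\in(\beta_0,\beta_1)$ such that $K>0$ on $[0,\infty)$ for $\beta>\beta_*$, and $s_c>s_1$ for $\beta<\beta_*$.*

The proof is in Appendix A.1.

### 3.3 Narrow, wide and arbitrary electrodes

**Proposition 7.** *If $\beta>\beta_*$, there are $\ell_0,\mu>0$ such that $\Lambda(r)\ge\mu$ for every $r\ge0$ supported in an interval of length $\ell_0$.*

*Proof.* Assume $r\not\equiv0$, call the interval $[x_-,x_+]$, and let $\psi=\varphi z$. On $[x_+,\infty)$, $\varphi$ is a translate of $\Phi$. Translate $\Psi$ in the same way and put

$$e=\psi'-(\Psi'/\Psi)\psi=\varphi z'+M(\varphi)z/\varphi.$$

By (3.7), $e^2=\varphi^2z'^2+\varphi Hz^2+(Mz^2)'$. Thus

$$
\int_{x_+}^\infty(\varphi^2z'^2+\varphi Hz^2)=\frac{M(\varphi)}{\varphi^2}\psi^2\Big|_{x_+}+\int_{x_+}^\infty e^2 .
$$

The coefficient $M(\Phi)/\Phi^2=K/(\Phi\Psi)$ is positive. It tends to $\infty$ at $0$ and to $\kappa$ at infinity, so it has a positive lower bound. Moreover, $(\psi/\Psi)'=e/\Psi$, and $\Psi(x)/\Psi(y)\le Ce^{-\kappa(x-y)}$ for $x\ge y$. Young's inequality gives

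$$\int_{x_+}^\infty\psi^2\le C\psi(x_+)^2+C\int_{x_+}^\infty e^2.$$

The left side is symmetric. Hence, with $c>0$ independent of $r$ and $\ell_0$,

$$
Q(\psi)\ge c\,\psi(x_+)^2+c\int_{\mathbb R\setminus[x_-,x_+]}\psi^2+\int_{x_-}^{x_+}\Big(\varphi^2z'^2+\frac{H(\varphi)}\varphi\psi^2\Big).
$$

Take $\ell_0\le1$ with $\ell_0P(0)\le s_1/4$. By (3.3), either $\varphi\le3s_1/4$ throughout $[x_-,x_+]$, or $\varphi\ge s_1/2$ throughout. In the first case $H(\varphi)/\varphi$ has a positive lower bound there, and we are done. In the second case $|H(\varphi)/\varphi|\le C$ and

$$
\int_{x_-}^{x_+}\psi^2\le C\ell_0\Big(\psi(x_+)^2+\int_{x_-}^{x_+}\varphi^2z'^2\Big).
$$

The claim follows for small $\ell_0$. ∎

**Proposition 8.** *Every ramp in case 2 or 3 of Theorem 2 satisfies one of the following.*

- *(α) $\min\varphi_\tau\ge s_1$ for all $\tau$.*
- *(β) There is $\tau_1\in(0,1]$ with $\Lambda(r_{\tau_1})<0$ and $\min\varphi_\tau\ge s_1$ for all $\tau\le\tau_1$.*

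*Proof.* In case 2, fix $s\in(s_1,s_2)$, put $r_*=G(s)/s$, and let $r=r_*a(x/D)^2$. By Lemma 5, $\varphi\to s$ locally uniformly as $D\to\infty$. Thus $\varphi^2-1+r\to H(s)/s<0$ locally uniformly. A sufficiently wide test function shows that $\Lambda(r)<0$ for $D\ge D_0$. Until the ramp reaches this profile, $\varphi_\tau\ge\sigma(r_*)=s$. So (β) holds if the ramp reaches it, and (α) holds otherwise.

In case 3 we have $s_1<s_c<s_2$, so $M(s_c)=0$ and $M'(s_c)>0$. Fix $s'\in(s_1,s_c)$ in the domain of $M$ with $M(s')<0$. We claim that, for every electrode,

$$
\min\varphi=s'\quad\Longrightarrow\quad\Lambda(r)<0 .
\tag{3.8}
$$

Let $\varphi(x_0)=s'$. Define $z$ by $z(x_0)=1$ and

$$z'=-\operatorname{sign}(x-x_0)\,M(\varphi)z/\varphi^2.$$

It decays exponentially, because $M(\varphi)/\varphi^2\to\kappa$. For $x>x_0$, use $M'\ge0$, (3.3) and (3.7) to get

$$
(M(\varphi)z^2)'\le\Big(M'(\varphi)P(\varphi)-\frac{2M(\varphi)^2}{\varphi^2}\Big)z^2=-\big(\varphi^2z'^2+\varphi H(\varphi)z^2\big).
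$$

Integrating, and arguing symmetrically on the left, gives $Q(\varphi z)\le2M(s')<0$. This proves (3.8).

If $\min\varphi_\tau$ reaches $s'$, take $\tau_1$ to be the first such time. Otherwise (α) holds. ∎

## 4 Steering the partially averaged system

In this section Definition 1.2 is applied to (3.1), with $V$ in place of $\bar v$ and with $\omega$ omitted.

### 4.1 Stable paths

**Proposition 9.** *Suppose that $\Lambda(r_\tau)\ge\mu>0$ for $\tau\le\bar\tau$. Then the estimate that defines silence holds for $t\le\bar\tau/\lambda$. If $\Lambda(r_\tau)\ge\mu$ for all $\tau$, the ramp is silent, and it blocks when its strength is at least $N_0(\beta,\gamma,\mu)$.*

*Proof.* **Step 1: tracking.** Choose $T$ with $C_0e^{-c_0T}\le1/4$, and let $t_j=jT/\varepsilon$. On $[t_j,t_{j+1}]$, let $(p,q)$ be the deviation from the steady state for $r_{\lambda t_j}$. It solves (2.1) with

$$
h=\varphi p^2-p^3/3-(r_{\lambda t}-r_{\lambda t_j})V+\xi,\qquad\|h\|\le C_1(\|p\|^2+\delta).
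$$

Suppose that $\|(p,q)(t_j)\|\le N\delta$, where $N\ge8C_0C_1$ and $\delta\le(2C_0N)^{-2}$. While $\|(p,q)\|\le2C_0N\delta$, we have $\|h\|\le2C_1\delta$. Then (2.3) gives the better bound $(C_0+1/4)N\delta$. So this bound holds on the whole interval, and at $t_{j+1}$ the deviation is at most $N\delta/2$.

By Lemma 5, the reference state moves by at most $CT\delta$ during the interval. For large $N$ this is at most $N\delta/2$. Induction proves the estimate.

**Step 2: attenuation under the electrode.** Suppose that $r_1\ge2+1/\gamma+k^2$ for $|x-x_0|\le\ell/2$, with $k^2\ell^2\ge N_0$. Take $X$ so large that this interval lies in $(-X,X)$. For $t\ge1/\lambda$, let $(p,q)$ be the deviation from the final steady state. It is bounded by a constant $B(\beta,\gamma)$, whatever the input.

The difference quotients of $V-V^3/3$ are at most $1$. So on this interval $(|p|,|q|)$ is a subsolution of the cooperative system

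$$
\hat p_t=\hat p_{xx}-(1+1/\gamma+k^2)\hat p+\hat q+\delta,\qquad \hat q_t=\varepsilon(\hat p-\gamma\hat q).
$$

A supersolution is $(m,m/\gamma)$, where

$$m=C\delta+B\,\frac{\cosh k(x-x_0)}{\cosh(k\ell/2)}$$

and $C\ge1$ is chosen to dominate the data at time $1/\lambda$. This is a barrier of the kind used in [7, 12]. It gives $|p(x_0,t)|\le\theta:=C\delta+B/\cosh(\sqrt{N_0}/2)$.

**Step 3: the far side.** On $x>x_0$, solve $p^\flat_t=p^\flat_{xx}-r_1p^\flat$ and $q^\flat_t=\varepsilon(p^\flat-\gamma q^\flat)$ with the initial and boundary data of $(p,q)$. Then $|p^\flat|+|q^\flat|\le C'\theta$, with $C'$ independent of the ramp. The difference $(p-p^\flat,q-q^\flat)$ solves (2.1) with zero data and

$$h=(1-\varphi^2)p^\flat-q^\flat+\varphi p^2-p^3/3+\xi.$$

The Dirichlet operator still satisfies $-L\ge\mu$. By Lemma 4, the running supremum $m_1$ of $|p|$ on $x\ge x_0$ satisfies $m_1\le C''(\theta+m_1^2)$, where $C''=C''(\beta,\gamma,\mu)\ge1$. By continuity, $m_1\le2C''\theta$ when $\theta$ is small.

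Choose $N_0$, and then $\delta_0$, so that this bound and the bound of Step 1 are below $(s_0-1)/2$. For large $X$ we have $\varphi_\tau>(s_0+1)/2$ on $x\ge X$, uniformly in $\tau$. Hence $V<-1$ there. ∎

### 4.2 From instability to propagating spikes

Here $1/2<\gamma\le1$ and $\beta_0<\beta<\beta_1$. We must show that the electrode cannot trap the excitation it creates. We first freeze the recovery variable and consider, for a constant $\eta\ge0$,

$$
p_t=Lp+\varphi p^2-p^3/3+\eta .
\tag{4.1}
$$

**Lemma 10.** *Suppose that $\min\varphi\ge s_1$, and let $p$ solve (4.1) with $p(\cdot,0)\ge0$. Then $\liminf_{t\to\infty}p(x,t)\ge2\varphi(x)$ for every $x$, in each of these cases:*

1. *$\eta>0$ and $\Lambda(r)\le0$;*
2. *$\Lambda(r)<0$, and $p(\cdot,0)$ dominates a positive multiple of the ground state of $-L$;*
3. *$p(\cdot,0)\ge2\varphi$ on a half-line.*

*Proof.* Write $p=\varphi Z$, and change variable by $dy=dx/\varphi^2$. With $h(s)=3H(s)/s^3$, the identity $L\varphi=-H(\varphi)$ gives

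$$
\varphi^3\big(Lp+\varphi p^2-p^3/3\big)=Z_{yy}+\tfrac13\varphi^6Z\big(3Z-Z^2-h(\varphi)\big).
$$

Since $h'$ has the sign of $2s-3\beta$ and $h(s_1)=0$, we have $h(\varphi)\le h_0:=h(s_0)$. For $Z\ge0$, the right side is therefore at least $Z_{yy}+g(Z)$, where

$$
g(z)=\tfrac13z\min\{s_1^6n(z),\,s_0^6n(z)\},\qquad n(z)=3z-z^2-h_0 .
$$

This lower bound does not depend on the electrode. Let $\mathcal G(z)=\int_0^zg$. Appendix A.2 proves that

$$
g(2)>0,\qquad\mathcal G(z)<\mathcal G(2)\quad(0\le z<2).
\tag{4.2}
$$

We claim that a bounded nonnegative steady state of (4.1) with $Z\ge2$ somewhere has $Z\ge2$ everywhere. Such a state satisfies $Z_{yy}+g(Z)\le0$. If the claim fails, then after a reflection there is $y_1$ with $Z(y_1)=2$ and $Z<2$ just to its right. Since $g(2)>0$, we have $Z_y<0$ on a maximal interval $(y_1,y_2)$. On that interval $Z_y^2/2+\mathcal G(Z)$ is nondecreasing. Along a sequence tending to $y_2\le\infty$, $Z_y\to0$ and $Z\to z_\infty\in[0,2)$. Thus $\mathcal G(z_\infty)\ge\mathcal G(2)$, which contradicts (4.2).

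In each of the three cases, $p(\cdot,0)$ lies above a stationary subsolution. The solution starting from that subsolution increases to a bounded steady state $p_\infty=\varphi Z$. It suffices to show that $Z\ge2$ somewhere.

In case 1 the subsolution is $0$. In case 2 it is a small multiple of the ground state, which exists because the essential spectrum of $-L$ is $[\kappa^2,\infty)$. In both cases $p_\infty>0$. If $Z<2$ everywhere, then $Lp_\infty\le-\eta$. The substitution used for (3.5), now with $p_\infty$, gives $\Lambda(r)\ge\eta/\|p_\infty\|$. This contradicts the hypothesis in either case.

In case 3, solve $\zeta_{yy}+g(\zeta)=0$ with $\zeta(0)=2$ and $\zeta_y(0)=0$. By (4.2), $\zeta$ reaches zero at a finite distance on both sides. Extend it by zero and translate it into the given half-line. Then $\varphi\zeta$ is the required subsolution, and $\max\zeta=2$. ∎

Since $V=-\varphi+p$, the conclusion of Lemma 10 gives $V(\pm X,t)>1$ for large $t$, as soon as $\varphi(\pm X)>1$.

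**Proposition 11.** *A ramp that satisfies (α) or (β) is vulnerable or conducts. The conclusion persists if a sufficiently small current is added, uniformly in $\varepsilon$ and $\lambda$.*

*Under (β) the ramp is vulnerable. In addition, for every large $X$ and all small $\varepsilon$ and $\lambda/\varepsilon$, some current with $\|\xi\|\le C\lambda/\varepsilon$ produces spikes at $\pm X$.*

*Proof.* Over a fixed time $T$, the variable $q$ changes by $O(\varepsilon T)$. By Gronwall's inequality, a strict inequality obtained at time $T$ for the frozen equation persists for small $\varepsilon$. It also persists under uniformly small changes of the data, of $r$ and of the current.

**Step 1: a stable path.** Suppose that $\Lambda(r_\tau)>0$ for all $\tau$. Then (α) holds. By Proposition 9, at time $1/\lambda$ the solution is close to the final steady state.

Consider the frozen equation with source $\mathbf 1_{\{x\le-X\}}$ and zero initial data. Its solution $p$ is nonnegative. As $x\to-\infty$, the voltage converges on bounded time intervals to the solution of

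$$V'=V-V^3/3-w_0+1,\qquad V(0)=-s_0.$$

Here $w_0=s_0^3/3-s_0<0$, because $s_0<2^{1/6}$ by Appendix A.2. The right side is at least $1/3$ on $[-2,2]$. So at a finite time $p\ge2\varphi$ on a half-line. Lemma 10(3) and comparison give a spike at $X$, and the ramp conducts.

**Step 2: loss of stability.** Otherwise, let $\tau_c$ be the first zero of $\Lambda(r_\tau)$. Under either (α) or (β), $\min\varphi_{\tau_c}\ge s_1$. By Lemma 10(1), a step $\eta$ applied to this steady state produces spikes at $\pm X$ within a finite time in the frozen equation.

Choose $\tau'<\tau''<\tau_c$ close to $\tau_c$. Proposition 9 applies up to $\tau''$. So for $\lambda t_0\in[\tau',\tau'']$ and small $\delta$, the state at $t_0$ is as close to that steady state as required. The ramp is vulnerable.

**Step 3: an unstable orbit at fixed $\varepsilon$.** Assume (β), and work at $\tau_1$. Let $\mu=-\Lambda(r_{\tau_1})$, and let $L\psi=\mu\psi$ with $\psi>0$ and $\|\psi\|=1$. For small $\varepsilon$, the equation

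$$\nu+\frac{\varepsilon}{\nu+\varepsilon\gamma}=\mu$$

has a root $\nu\in[3\mu/4,\mu]$. Then $e^{\nu t}\psi$ is the first component of a solution of the linearized system. For $t\le0$, consider

$$
p(t)=\alpha e^{\nu t}\psi+\int_{-\infty}^t\mathcal S(t-s)\big(\varphi p^2-p^3/3\big)(s)\,ds .
$$

By (2.2) and the positivity of $e^{tL}$, $|f|\le\psi$ implies $|\mathcal S(t)f|\le(1+t^2)e^{\mu t}\psi$. Also $2\nu-\mu\ge\mu/2$. In the norm $\sup|p|/(e^{\nu t}\psi)$, the right side is therefore a contraction of the ball of radius $\alpha/2$ about $\alpha e^{\nu t}\psi$. This holds for a small $\alpha>0$ independent of $\varepsilon$.

With $q(t)=\varepsilon\int_{-\infty}^te^{-\varepsilon\gamma(t-s)}p(s)\,ds$, the fixed point solves (3.4) with $\xi=0$. It satisfies $p(0)\ge\alpha\psi/2$ and $\|q(0)\|\le C\varepsilon$. Continue it to positive times. By Lemma 10(2), for all small $\varepsilon$ it has spikes at $\pm X$ at a time $T$ independent of $\varepsilon$.

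**Step 4: joining the orbit.** Let $t_1=\tau_1/\lambda$, and let $\chi$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. For $0\le t\le t_1+T$, set

$$V(t)=-\varphi_{\lambda t}+\chi(t)\,p(t-t_1).$$

Let $W$ solve the second equation of (3.1) from rest, and define $\xi$ by the first equation. Set $\xi=0$ afterwards.

Lemma 5 gives $\|\partial_t\varphi_{\lambda t}\|\le C\lambda$. Hence

$$W=(\beta-\varphi_{\lambda t})/\gamma+q(t-t_1)+O(\lambda/\varepsilon+e^{-\nu t_1}).$$

Subtracting (3.2) and (3.4) yields

$$
\|\xi(t)\|\le C\big(\lambda/\varepsilon+e^{-\nu t_1}+\lambda|t-t_1|\,\|p(t-t_1)\|\big)\le C\lambda/\varepsilon .
$$

Finally, $V(\pm X,t_1+T)>1$ when $\lambda$ is small. ∎

### 4.3 Arbitrary envelopes

For a general envelope there is no steady path to follow. We replace the spectral condition by a time-averaged inequality.

Let $1/2<\gamma\le1$ and $\beta_0<\beta\le1$. Assume $0\le r(x,t)\le R$, with $r\le1/2$ for $|x|\ge X$. With $u=V+1$, $y=W+2/3$ and $b=\beta-\beta_0$, the PAS becomes

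$$
u_t=u_{xx}+F(u)-y+\xi,\qquad y_t=\varepsilon(u-\gamma y+b),\qquad F(u)=u^2-u^3/3+r(1-u).
\tag{4.3}
$$

A spike now means $u>2$. At rest, $-b\le u<0$ and $0\le y\le2b$. For $0\le\xi\le1$ we have $|u|+|y|+|u_x|\le B$, where $B=B(\gamma,R)\ge1$. Fix $\theta\in(0,1/4]$ such that

$$
2\gamma(1-\theta)>1 .
\tag{4.4}
$$

We use the hair-trigger theorem of Aronson and Weinberger [3, Section 3] in the following one-dimensional form. Suppose that $f\in C^1[0,u_*]$ vanishes at $0$ and $u_*$, is positive between them, and satisfies $\liminf_{u\downarrow0}f(u)/u^3>0$. Then every nonzero solution of $U_t=U_{xx}+f(U)$ with values in $[0,u_*]$ tends to $u_*$ locally uniformly.

**Lemma 12.** *There is $d\in(0,\min(\theta,1/10)]$, depending only on $\gamma$ and $R$, and for each $X$ there is $T_X$, with the following property. Suppose that $b\le d$, $0\le\xi\le1$, and $y\le d^2$ up to time $t_0+T_X$. Then $u\ge-d$ up to that time. If also $u(x_0,t_0)\ge\theta$, there is a spike at some $|x|\ge X$. The spike can be taken at $x\ge X$ if $x_0\ge-X$.*

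*Proof.* Since $F(-d)\ge d^2$, the constant $-d$ is a subsolution.

Put $u_*=1+1/(2+2R)$ and $f(u)=u^2(u_*-u)/3$. For $u\le u_*$,

$$F(u)-f(u)\ge u^2/2-R(u-1)_+\ge0.$$

By the hair-trigger theorem, the solution of $U_t=U_{xx}+f(U)$ with data $(\theta-B|x|)_+$ exceeds $1$ on $[-1,1]$ at some time $T_1$. For small $d$, the same is true after subtracting $d$ from the data and $d^2$ from $f$. By comparison, $u(x_0,t_0)\ge\theta$ implies $u>1$ on $[x_0-1,x_0+1]$ at time $t_0+T_1$. Iterating, $u>1$ on $[x_0-n,x_0+n]$ at time $t_0+nT_1$.

For $|x|\ge X$, the reaction term is at least $u^2-u^3/3-(u-1)_+/2-d^2$, which is positive on $[1,5/2]$. Compare with the corresponding Dirichlet problem on an interval of length $\ell_1$, with initial value $1$ and boundary value $-d$. As $\ell_1\to\infty$, its midpoint value converges to the solution of the ordinary differential equation. So for suitable $\ell_1$ and $T_2$, the midpoint value exceeds $2$ at time $T_2$. Take $n\ge2X+\ell_1$ and $T_X=nT_1+T_2$. ∎

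**Proposition 13.** *Theorem 3 holds for the PAS.*

*Proof.* Take $b_0<d^2/4$. Given $b$ and $\eta$, choose $T$ with

$$\log\big(4(1+R)/\eta\big)\le bT/4.$$

Let $(u,y)$ be the solution with $\xi=0$, and let $t_*\le\infty$ be the first time at which $\sup_xy=d^2/2$. Every solution considered below has $|y_t|\le C\varepsilon$. For small $\varepsilon$, a solution that agrees with $(u,y)$ up to a time $t_0\le t_*$ therefore has $y\le d^2$ up to $t_0+T+1+T_X$. Lemma 12 applies to it.

**Step 1: reduction.** Suppose that $t_*=\infty$, and apply the input in (c). Since $F\ge0$ on $(-\infty,1]$, the function

$$-d-d^2s+\int_0^se^{s'\partial_x^2}\mathbf 1_{\{x\le-X\}}\,ds',\qquad s=t-t_0\in[0,1],$$

is a subsolution. At $x=-X$ and $s=1$ it equals $1/2-d-d^2\ge\theta$. Lemma 12 gives (c).

Now let $t_*<\infty$. If $u$ reaches $\theta$ by time $t_*+T+1$, then (a) holds. So assume that $|u|\le\theta$ until that time.

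For $t_0\in[0,t_*]$, let $(U,Y)$ be the solution with $\xi=\eta\mathbf 1_{\{t\ge t_0\}}$. Let $\mathcal V$ be the relatively open set of $t_0$ for which $U$ exceeds $\theta$ somewhere by time $t_0+T+1$. If $|\mathcal V|\ge b/(4\varepsilon)$, then (b) holds. We assume that $|\mathcal V|<b/(4\varepsilon)$ and derive a contradiction.

**Step 2: an averaged stability inequality.** For any center $x_0$, define

$$
[f]=\int f\,k\,dx,\qquad k(x)=\frac{\sqrt b}\pi\operatorname{sech}\big(\sqrt b\,(x-x_0)\big).
$$

Then $[1]=1$, $|k'|\le\sqrt b\,k$ and $|k''|\le bk$. Put

$$h(t)=[F'(u)]=[2u-u^2-r],\qquad\text{so that}\quad -1-R\le h\le1.$$

Let $t_0\in[0,t_*]\setminus\mathcal V$. On $[t_0,t_0+T+1]$, the difference $\psi=U-u$ satisfies

$$\psi_t=\psi_{xx}+c\,\psi+\eta-(Y-y),$$

where $c\ge-1-R$ is a difference quotient of $F$. For small $\varepsilon$ we have $|Y-y|\le\eta/2$. Hence $\psi\ge0$, and $\eta/(4(1+R))\le\psi\le1$ from time $t_0+1$ on.

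Since $F$ is convex on $(-\infty,1]$ and $U\ge u$, we have $c\ge F'(u)$. Integration by parts gives

$$
\frac d{dt}[\log\psi]\ge\int\Big(k\frac{\psi_x^2}{\psi^2}-k'\frac{\psi_x}\psi\Big)dx+h\ge-\frac b4+h .
$$

By the choice of $T$,

$$
\bar h(t_0):=\frac1T\int_{t_0+1}^{t_0+T+1}h\,dt\le\frac b2 .
$$

Extend the solution to $t<0$ by the rest state, with $r=0$. Then $h<0$ for $t<0$. Define the time average

$$\langle f\rangle(t)=\varepsilon\gamma\int_{-\infty}^te^{-\varepsilon\gamma(t-s)}f(s)\,ds.$$

It satisfies $|\langle f\rangle'|\le2\varepsilon\|f\|$, and so $|\langle h\rangle-\langle\bar h\rangle|\le C\varepsilon(T+1)$. For $t\le t_*$ and small $\varepsilon$, it follows that

$$
\langle h\rangle(t)\le b/2+\varepsilon|\mathcal V|+C\varepsilon(T+1)\le b .
\tag{4.5}
$$

**Step 3: the stimulus is weak on average.** Let $m=\langle[u^2+r]\rangle$. The recovery equation says that $\gamma y=\langle u\rangle+b$. Together with (4.5), this gives

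$$
2\gamma[y]=\langle h\rangle+m+2b\le m+3b .
\tag{4.6}
$$

On the other hand, $F(u)\ge(1-\theta)(u^2+r)$ when $|u|\le\theta$. Apply both averages to the first equation of (4.3). For $\varepsilon\le b$ we get

$$
(1-\theta)m\le\langle[y]\rangle+2\varepsilon\theta+b\theta\le\langle[y]\rangle+b .
\tag{4.7}
$$

Let $m^*=\sup_{t\le t_*}m$. Combining (4.6) and (4.7),

$$2\gamma(1-\theta)m^*\le m^*+5b.$$

By (4.4), $m^*\le C_\gamma b$ for every center $x_0$. This is where $\gamma>1/2$ is essential.

**Step 4: contradiction.** Jensen's inequality gives $[\langle u\rangle^2]\le C_\gamma b$ at time $t_*$. Suppose that $\alpha=\langle u\rangle(x_0,t_*)>0$. Then $\langle u\rangle\ge\alpha/2$ for $|x-x_0|\le\alpha/(2B)$, and $k\ge\sqrt b/(2\pi)$ there. Hence $\alpha^3\le8\pi BC_\gamma\sqrt b$.

It follows that $y(\cdot,t_*)\le C(\gamma,R)\,b^{1/6}$. If $b_0(\gamma,R)$ is small, this contradicts $\sup_xy(x,t_*)=d^2/2$. ∎

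## 5 From the PAS to the FHN cable: proofs of Theorems 1–3

The averaging error can be treated as one more small current, uniformly in time.

**Lemma 14.** *Let $\rho$ be an envelope, let $\|\xi\|\le2$, and let $(v,w)$ solve (1.1). There is a solution $(V,W)$ of (3.1), starting at rest and with a current $\xi'$, such that on $\mathbb R\times[0,\infty)$*

$$
\|\bar v-V\|+\|w-W\|+\|\xi'-\xi\|\le C\omega^{-1/2}.
$$

*The constant depends only on $\beta$, $\gamma$, the derivative bounds of $\rho$ and its number of strips. For a ramp it is independent of $\lambda$.*

*Proof.* Substitution gives $\bar v_t=\bar v_{xx}+(1-r)\bar v-\bar v^3/3-w+\xi+g$, where

$$
g=\big((1-\bar v^2)\rho+\rho_{xx}-\rho_t\big)\sin\omega t+r\bar v\cos2\omega t-\tfrac13\rho^3\sin^3\omega t .
$$

The comparison argument at the start of Section 3 bounds $\bar v$ and $w$, uniformly in $t$, $\omega$ and $\varepsilon$.

Let $\mathcal T(t)=e^{t(\partial_x^2-1)}$. For $0<h\le\pi$, the heat kernel estimate $\|\mathcal T(s+h)-\mathcal T(s)\|\le Ce^{-s}(h+\min(1,h/s))$ gives

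$$
\int_0^\infty\|\mathcal T(s+h)-\mathcal T(s)\|\,ds\le Ch^{1/2}.
\tag{5.1}
$$

Since $\bar v+s_0$ is the time convolution of $\mathcal T$ with a bounded function, $\|\bar v(t+h)-\bar v(t)\|\le Ch^{1/2}$. Therefore

$$g=\sum_{1\le|n|\le3}g_n(x,t)e^{in\omega t},$$

with coefficients that are bounded and $\tfrac12$-Hölder in time on each strip.

Put $E(t)=\int_0^t\mathcal T(t-s)g(s)\,ds$. Let $f(s)=\mathbf 1_{(0,t)}(s)\mathcal T(t-s)g_n(s)$ and $h=\pi/(|n|\omega)$. A shift by half a period gives

$$
\Big\|\int f(s)e^{in\omega s}ds\Big\|\le\frac12\int\|f(s+h)-f(s)\|\,ds\le Ch^{1/2}.
$$

Here we used (5.1) and the Hölder bound. The endpoints and the finitely many strip boundaries contribute $O(h)$. Thus $\|E\|\le C\omega^{-1/2}$.

Set $V=\bar v-E$, and define $W$ by the second equation of (3.1). Then

$$w-W=\varepsilon\int_0^te^{-\varepsilon\gamma(t-s)}(E+\rho\sin\omega s)\,ds=O(\omega^{-1/2}),$$

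after integrating the last term by parts. Finally,

$$V_t=V_{xx}+(1-r)\bar v-\bar v^3/3-w+\xi+E,$$

which is (3.1) with $\xi'=\xi+O(\omega^{-1/2})$. ∎

### 5.1 Proof of Theorem 1

By Lemma 5, each value of $\varphi_\tau$ equals $\sigma(r)$ for some $r\in[0,\|A\|^2/2]$. Formulas (1.2) and (3.5) give $\Lambda(r_\tau)\ge c$. Proposition 9 and Lemma 14 give silence and block. If $\beta>\beta_1$, take $c=\min_{0<s\le s_0}H(s)/s>0$. ∎

### 5.2 Proof of Theorem 2

Take $\beta_*$ from Lemma 6. Case 1 follows from Propositions 7 and 9 and Lemma 14. Cases 2 and 3 follow from Propositions 8 and 11 and Lemma 14, since Proposition 11 allows a small extra current.

If $\min\varphi_1<s_1$, alternative (β) holds, and the ramp is vulnerable. Fix $\varepsilon$, $\lambda$ and the current constructed in Proposition 11. By Lemma 14 and Gronwall's inequality, $\bar v$ converges to the corresponding solution of the PAS as $\omega\to\infty$, uniformly on bounded time intervals. The spikes therefore persist for large $\omega$. ∎

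### 5.3 Proof of Theorem 3

Each spike given by Proposition 13 is a strict inequality at a finite time. The same convergence transfers it to (1.1) for all large $\omega$. ∎

## A Appendix: Technical proofs

### A.1 Proof of Lemma 6

**Part 1.** By (3.6), $K>0$ for large $x$. Since $(\Psi/\Phi)'=-K/\Phi^2$ and $\Psi/\Phi\to0$, we have $\Psi(x)>0$ whenever $x>0$ and $K>0$ on $(x,\infty)$. If $K$ has no zero, then also $\Psi(0)=K(0)/P(0)>0$.

If $K$ has a zero, (3.6) forces $s_c<s_2$. Moreover, $K'=-H(\Phi)\Psi$. So $s_c<s_1$ would make $K$ negative just after its last zero, which is impossible.

**Part 2.** On $[s_1,s_2]$ the claim follows from (3.7), because $H\le0$. On $[s_2,s_0)$ we have $M>0$. The function $B(s)=\sqrt{s^3H(s)}$ increases there to $B(s_0)=s_0^2\kappa=M(s_0^-)$. If $M<B$ at some point, then (3.7) makes $M$ decrease from that point on, which contradicts this limit. Thus

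$$
M\ge B\quad\text{on }[s_2,s_0),
\tag{A.1}
$$

and (3.7) gives $M'\ge0$.

**Part 3.** Suppose that $s_c\le s_1$ for some $\beta$. Let $\tilde\beta\in(\beta,\beta_1)$, and mark its associated objects with a tilde. We claim that $\tilde K$ has no zero.

We have $\tilde H>H$, $\tilde P\ge P$, $\tilde s_0>s_0$ and $\tilde s_1>s_1$. By (A.1),

$$\tilde M(s_0)\ge\tilde B(s_0)>B(s_0)=M(s_0^-).$$

If $\tilde K$ had a zero, then $\tilde s_c\ge\tilde s_1>s_1$, and $\tilde M(\tilde s_c)=0\le M(\tilde s_c)$. There would be a largest $s\in[\tilde s_c,s_0)$ with $\tilde M(s)=M(s)$. At that point $\tilde M'\ge M'\ge0$, so $\tilde P\tilde M'\ge PM'$. This contradicts (3.7), because $\tilde H>H$. The claim follows.

Set

$$\beta_*=\inf\{\beta\in(\beta_0,\beta_1):s_c\le s_1\}.$$

By the claim, it remains to show that this set is nonempty and that $\beta_*>\beta_0$.

At $\beta=\beta_1$ we have $H\ge0$, and the argument of Part 1 gives $K>0$. The function $K$ depends continuously on $\beta$, locally uniformly in $x$, by the Volterra integral equation for $\Psi$. For nearby $\beta$, its zeros can lie only in the uniformly bounded interval where $\Phi<1$. So $K$ has no zero for $\beta$ close to $\beta_1$.

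Finally, if $s_c\le s_1$, then Part 2 and (3.7) give

$$
s_0^2\kappa\ge M(s_2)-M(s_1)\ge\frac1{P(0)}\int_{s_1}^{s_2}s\,|H(s)|\,ds .
$$

As $\beta\downarrow\beta_0$, the left side tends to zero, while the right side has a positive limit because $\gamma>1/2$. Hence $\beta_*>\beta_0$. ∎

### A.2 Proof of (4.2)

The rest state satisfies $\beta=(1-\gamma)s_0+\gamma s_0^3/3$, and the right side increases with $s_0$. At $s_0=2^{1/6}$ it is an affine function of $\gamma$. This function is at least $\beta_1(\gamma)$ at $\gamma=1/2$ and at $\gamma=1$, and hence on $[1/2,1]$ by the convexity of $\beta_1$. Therefore

$$
1<s_0<2^{1/6},\qquad0<h_0=3(1-s_0^{-2})<5/8 .
$$

It follows that $n(2)>0$ and that the smaller root $z_1$ of $n$ is less than $0.226$. So $g<0$ on $(0,z_1)$ and $g>0$ on $(z_1,2]$. It remains to show that $\mathcal G(2)>0$.

Convexity of $-n$ gives $\int_0^{z_1}z|n|\,dz\le h_0z_1^2/6$. Also,

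$$\int_{z_1}^2zn\,dz\ge\int_0^2zn\,dz=4-2h_0=6s_0^{-2}-2.$$

From $H(s_1)=0$ we get $s_1>\beta\ge s_0^3/3$. Consequently,

$$
\frac{3\,\mathcal G(2)}{s_0^6}\ge\frac{6s_0^{10}-2s_0^{12}}{729}-\frac{h_0z_1^2}6\ge\frac4{729}-\frac{5\,(0.226)^2}{48}>0.00548-0.00533>0 .
$$

The second inequality uses that $6s^{10}-2s^{12}$ increases on $[1,2^{1/6}]$. ∎
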